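\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\g}{\mathbf{g}}
\newcommand{\PNE}{\mathit{PNE}_{\mathbf{g}}}
\newcommand{\PNEp}{\mathit{PNE}_{\mathbf{g}}^{+}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Games on Social Networks: Worst-Case, Typical and Computational
Answers to Goyal's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goyal asked whether the local public goods game has, on every network, a pure
Nash equilibrium at which a player with more neighbors never earns less than a
player with fewer. Kakhbod and Teneketzis gave trees on which it does not. We
determine how badly the property can fail. For every large $n$ we construct a
connected network of $n$ players on which, at every pure equilibrium, any set
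of players with Goyal's property has size $O(\sqrt n)$. This order is optimal.
On a second network, at every pure equilibrium, the better connected player
earns strictly less in all but $O(n^{4/3}(\log n)^{2/3})$ of the $\binom n2$
pairs. The exponent $4/3$ is optimal. We also prove that, for fixed
$p\in(0,1)$, the random network $G(n,p)$ is a counterexample with probability
tending to one, and that deciding whether the desired equilibrium exists is
NP-complete, even on trees.
\end{abstract}

\section{Introduction-Motivation}

In the local public goods game of Bramoull\'e and Kranton (2007), each player
pays for her own effort and benefits from the efforts of her neighbors. Links
therefore look like an advantage. When players know their own degrees but not
the network, Galeotti et al.\ (2010) give conditions under which expected
payoffs do increase with degree. Under complete information there may be many
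equilibria, and Goyal (2007, pg.\ 39) asked whether at least one of them ranks
payoffs in the same way as degrees.

Kakhbod and Teneketzis (2011) showed that the answer is no. They found a class
of trees on which every pure equilibrium ranks at least one pair of players in
the wrong order, and they left open which networks have an equilibrium of the
desired kind. We know of no stronger result on this problem. In related work,
Pandit and Kulkarni (2016) describe the structure and welfare of equilibria,
in particular on forests. Yu et al.\ (2019) and Gilboa and Nisan (2022) prove
hardness of equilibrium existence for variants with binary efforts and other
best responses.

The known counterexamples leave room for a weaker form of Goyal's property.
Some equilibrium might always rank most players correctly, or the exceptional
networks might be rare, or they might be easy to recognize. In this paper we
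rule out all three possibilities, the last one assuming
$\mathrm{P}\ne\mathrm{NP}$.

Section \ref{model} contains the model and the statements of our results.
Section \ref{prelim} gives preliminary facts and the bounds that hold on every
network. Section \ref{examples} constructs the two extremal examples. Random
networks are treated in section \ref{random} and trees in section \ref{trees}.
Section \ref{conclusion} discusses what remains open.

\section{The Model and Goyal's Problem}\label{model}

The players $\mathcal N=\{1,\dots,n\}$ are the nodes of a simple undirected
graph $\g$, the topology. Player $i$ has the set of neighbors $N_i(\g)$ and
the degree $d_i=|N_i(\g)|$. She chooses an effort $s_i$ in a compact interval
$\mathbf S\subset\mathbb R_+$ and receives
\[
\Pi_i(s|\g)=f(s_i+y_i)-c\,s_i,\qquad\text{where}\quad
y_i=\sum_{j\in N_i(\g)}s_j .
\]
Here $c>0$, $f(0)=0$, $f'>0$, $f''<0$, and $f'(\delta)=c$ for some $\delta>0$
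with $[0,\delta]\subseteq\mathbf S$. We choose the unit of effort so that
$\delta=1$. Throughout, an equilibrium is a Nash equilibrium in pure
strategies, and $\PNE$ is the set of equilibria.

A pair $\{i,j\}$ is \emph{inverted} at $s$ if $d_i>d_j$ and
$\Pi_i(s|\g)<\Pi_j(s|\g)$. A set of players is \emph{consistent} at $s$ if it
contains no inverted pair. Let $\PNEp$ be the set of equilibria at which
$\mathcal N$ is consistent.

\medskip
\noindent\textbf{Goyal's Problem}: \textit{Is $\PNEp\neq\emptyset$ for every
connected topology $\g$?}
\medskip

To measure how close a topology comes to this property, define
\begin{align*}
\mu(\g)&=\max_{s\in\PNE}\ \max\{|B|: B\subseteq\mathcal N
\text{ is consistent at }s\},\\
\nu(\g)&=\max_{s\in\PNE}\ \#\{\text{unordered pairs that are not inverted at }
s\}.
\end{align*}
The theorem of Kakhbod and Teneketzis says that $\mu(\g)\le n-1$, equivalently
$\nu(\g)\le\binom n2-1$, for certain trees. Our main result is the following.
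Like the two after it, it holds for every $f$ and $c$ as above.

\begin{theorem}\label{main}
\begin{itemize}
\item[(a)] Every topology with $n$ players satisfies
\[
\mu(\g)>\sqrt n-1\qquad\text{and}\qquad \nu(\g)\ge\tfrac12(n^{4/3}-3n).
\]
\item[(b)] For every $n\ge4096$ there is a connected topology with $n$ players
and $\mu(\g)\le35\sqrt n$. Moreover, at each of its equilibria, payoff is a
strictly decreasing function of degree outside a set of at most $19\sqrt n$
players.
\item[(c)] For every sufficiently large $n$ there is a connected topology with
$n$ players and $\nu(\g)=O(n^{4/3}(\log n)^{2/3})$.
\end{itemize}
\end{theorem}

Let $G(n,p)$ be the random topology in which each link is present
independently with probability $p$.

\begin{theorem}\label{typical}
Fix $p\in(0,1)$ and draw $\g$ from $G(n,p)$. The probability that $\PNEp$ is
empty tends to $1$ as $n\to\infty$.
\end{theorem}

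Since $G(n,1/2)$ is uniformly distributed and is connected with probability
tending to $1$, almost all connected topologies on $\mathcal N$ are
counterexamples.

\begin{theorem}\label{hard}
Deciding whether $\PNEp$ is nonempty is NP-complete, even if $\g$ is required
to be a tree.
\end{theorem}

\section{Preliminaries}\label{prelim}

We start from the known description of the equilibria.

\begin{theorem}[Bramoull\'e and Kranton (2007); Goyal (2007), pg.\ 35]
\label{char}
A profile $s$ is in $\PNE$ if and only if $s_i=\max\{0,1-y_i\}$ for every $i$.
\end{theorem}

Call $i$ \emph{active} if $s_i>0$. At an equilibrium, therefore,
\begin{equation}\label{eq}
s_i+y_i\ge1\quad\text{for all }i,\quad\text{with equality if $i$ is active.}
\end{equation}
Part (ii) of the next lemma is a slight extension of Lemma 2 of Kakhbod and
Teneketzis (2011).

\begin{lemma}\label{basic}
Let $s\in\PNE$.
\begin{itemize}
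\item[(i)] $\Pi_i(s|\g)=V(y_i)$ for a strictly increasing function $V$ that
does not depend on $i$.
\item[(ii)] If $s\in\PNEp$ and $d_i>d_j$, then $y_i\ge y_j$ and $s_i\le s_j$.
\item[(iii)] The total effort of any clique is at most $1$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), take $V(y)=f(1)-c(1-y)$ when $y\le1$ and $V(y)=f(y)$ when $y\ge1$.
Part (ii) follows from (i) and Theorem \ref{char}. For (iii), apply \eqref{eq}
to an active member of the clique, if there is one.
\end{proof}

From now on we compare payoffs by comparing the numbers $y_i$. The lower
bounds use the specialized equilibria of Bramoull\'e and Kranton (2007).

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take a maximal independent set, of size $a$ say. Give effort $1$ to its
members and $0$ to everyone else. Then $y_i=0$ for the $a$ members and
$y_i\in\{1,\dots,a\}$ for the other $n-a$ players, so this is an equilibrium.
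Players with equal $y_i$ form a consistent set. Hence $\mu(\g)\ge a$ and
$\mu(\g)\ge(n-a)/a$, which give $n\le\mu(\g)(\mu(\g)+1)$. Counting pairs with
equal $y_i$ and using the Cauchy--Schwarz inequality, we also get
\[
2\nu(\g)\ge a^2+\frac{(n-a)^2}{a}-n\ge a^2+\frac{n^2}{a}-3n\ge n^{4/3}-3n .
\qedhere
\]
\end{proof}

\section{Two Extremal Examples}\label{examples}

In both examples almost all players belong to a dense core, and their payoffs
come from a small independent set $U$ of suppliers. Core players with fewer
suppliers are given extra links that bring them almost nothing. The difficulty
is that a core player can become active and switch off her own suppliers. The
ranking of the other core players has to survive this.

\subsection{An example with small consistent sets}

We need a family of sets whose ranking by size is preserved when any one of
them is subtracted from the rest. The cancellation in the proof is the one
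that underlies the generalized tensor product of Hadamard matrices (Di\c t\u a
(2004)).

\begin{lemma}\label{sets}
Let $r\ge2$ be a power of $2$ and let $q=r^2$. There are sets
$T_0,\dots,T_{q-1}$, whose union has at most $32q$ elements, such that
\begin{itemize}
\item[(i)] $8q\le|T_0|<|T_1|<\dots<|T_{q-1}|<20q$;
\item[(ii)] for each $j$, the numbers $|T_k\setminus T_j|$ with $k\ne j$ are
positive and strictly increasing in $k$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\tau\in\{0,1\}$ and $\sigma\in\{\pm1\}$ define
\begin{gather*}
P(0,\sigma)=\{\sigma\}\times\{1,2\},\qquad
P(1,\sigma)=\{1,-1,2\sigma\}\times\{1,2\},\\
Q(\tau,\sigma)=\{(z_0,z_1)\in\{\pm1\}^2:z_\tau=\sigma\}.
\end{gather*}
The sets $P$ lie in a ground set of size $8$ and the sets $Q$ in one of size
$4$. Put $\chi=\sigma\sigma'$ if $\tau=\tau'$ and $\chi=0$ otherwise. Checking
the four values of $(\tau,\tau')$ gives
\begin{equation}\label{cell}
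|P(\tau,\sigma)\setminus P(\tau',\sigma')|=(1+\tau-\tau')^2-\chi,\qquad
|Q(\tau,\sigma)\setminus Q(\tau',\sigma')|=1-\chi .
\end{equation}

Let $(h(t,a))_{0\le t,a<r}$ be a $\pm1$ matrix with orthogonal rows, for
instance a tensor power of
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Write
$k=rk_1+k_2$ with $0\le k_1,k_2<r$. A \emph{cell} is a triple $(e,a,b)$ with
$e\in\{1,2\}$ and $0\le a,b<r$. In this cell we assign to $k$ the symbols
\[
\tau=[b<k_e],\qquad \sigma=h(k_e,a)\,h(k_{3-e},b),
\]
where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. Different
cells use disjoint ground sets. The part of $T_k$ in the cell consists of
three disjoint copies of $P(\tau,\sigma)$ if $e=1$, one copy of
$P(\tau,\sigma)$ if $e=2$ and $a=0$, and one copy of $Q(\tau,\sigma)$ if $e=2$
and $a\ne0$. At most $24q+8q$ elements are used. Since
$|P(\tau,\sigma)|=2+4\tau$ and $|Q(\tau,\sigma)|=2$,
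\[
|T_k|=8r^2+12rk_1+4k_2,
\]
which proves (i).

Fix $k\ne j$ and $e$, and form $\chi$ in each cell $(e,a,b)$ from the symbols
of $k$ and $j$. We claim that $\sum_{a,b}\chi=0$. If $k_e\ne j_e$, the sum
over $a$ vanishes for each $b$, because $\tau$ and $\tau'$ do not depend on
$a$. If $k_e=j_e$, then $\tau=\tau'$ in all these cells and
$k_{3-e}\ne j_{3-e}$, so the sum over $b$ vanishes for each $a$. Thus
\eqref{cell} gives
\[
|T_k\setminus T_j|=3r\,\Phi(k_1,j_1)+\Phi(k_2,j_2)+r(r-1)>0,
\]
where $\Phi(t,t')=\sum_{b=0}^{r-1}(1+[b<t]-[b<t'])^2$. Each increment
$\Phi(t+1,t')-\Phi(t,t')$ equals $1$ or $3$. So the expression above is
strictly increasing in $k_2$ when $k_1$ is fixed. When $k_1$ increases, its
first term grows by at least $3r$ and its second term falls by at most
$3(r-1)$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
\textbf{The topology.} Let $r$ be the largest power of $2$ with $16r^4\le n$,
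and let $q=r^2$. Then $q\ge16$ and $\sqrt n/16<q\le\sqrt n/4$. Take the sets
of Lemma \ref{sets}, and let $m$ be the largest even integer with
$qm\le n-|\bigcup_kT_k|$. Then
\[
13q<16q-34\le m\le n/q .
\]
The players are the members of $q$ classes $C_0,\dots,C_{q-1}$ of size $m$,
the elements of $\bigcup_kT_k$, and a remainder $W$ of fewer than $2q$
players. Put $T_k'=T_k\cup W$ and $U=\bigcup_kT_k'$, so that $|U|<34q$. The
links are as follows.
\begin{itemize}
\item Any two players in different classes are linked.
\item Every player in $C_k$ is linked to every player in $T'_k$.
\item Inside $C_k$ we place a regular graph of degree $21q-|T_k|-k$. It exists
because this number lies in $[0,13q]$, and $m$ is even and larger than $13q$.
\end{itemize}
The topology is connected, and the players in $C_k$ have degree
\begin{equation}\label{deg}
(q-1)m+|W|+21q-k .
\end{equation}

\textbf{The equilibria.} Let $s\in\PNE$. Write $X_k$ for the total effort of
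$C_k$ and $X=\sum_kX_k$. Suppose that $v\in C_k$ is active, let $j\ne k$, and
choose $u\in T_k\setminus T_j$. Then $y_u\le X-X_j$, so $s_u\ge1-X+X_j$. By
\eqref{eq},
\[
1=s_v+y_v\ge s_v+(X-X_k)+s_u\ge s_v+1+X_j-X_k .
\]
Hence $X_k>X_j$ for all $j\ne k$, and at most one class contains an active
player.

Let $C_j$ be that class, or any class if there is none. Put
$\theta=\max\{0,1-X\}$. The players in $T'_j$ exert effort $\theta$ and the
other players in $U$ exert effort $1$. So for $v\in C_k$ with $k\ne j$,
\[
y_v=X+\theta\,|T'_k|+(1-\theta)\,|T_k\setminus T_j| .
\]
By Lemma \ref{sets} this is strictly increasing in $k$, while the degree
\eqref{deg} is strictly decreasing in $k$. Thus payoff is a strictly
decreasing function of degree outside $U\cup C_j$. This set has at most
$34q+n/q\le19\sqrt n$ players; by convexity it suffices to check the last
inequality at $q=\sqrt n/16$ and $q=\sqrt n/4$. A consistent set meets at most
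one class other than $C_j$, so its size is at most $19\sqrt n+m\le35\sqrt n$.
\end{proof}

\subsection{An example with few pairs that are not inverted}

For part (c) we also invert the pairs formed by a supplier and a core player.
To give the suppliers the larger degrees, we split the core into two cliques.

\begin{proof}[Proof of Theorem \ref{main}(c)]
\textbf{The topology.} Let $q$ be the largest power of $5$ not exceeding
$(n^2\log n)^{1/3}$, let $I=\{0,\dots,q-1\}$, and let
$\ell=\lceil\log_2n\rceil$. For $k,u\in I$ let $\langle k,u\rangle\in\Z_5$ be
the inner product of their vectors of base-$5$ digits. Define
$B_k(u)\subset\Z_5$ to be $\{0,1,2,3\}$ if $u<k$ and $\{0,1,2\}$ otherwise.
Put $m=\lfloor(n-49q-4\ell)/(10q)\rfloor$. There are four kinds of players,
and no links other than those listed.
\begin{itemize}
\item The core $C$ is the union of two disjoint cliques $C^1,C^2$. Each has
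$m$ players with each label $(k,t)\in I\times\Z_5$. We call $k$ the
\emph{index} of the player.
\item The suppliers form the set $U=I\times\Z_5\times\Z_5$. A player in $C^i$
with label $(k,t)$ is linked to $(u,z_1,z_2)$ exactly when
$z_i\in\langle k,u\rangle+t+B_k(u)$.
\item Each $C^i$ has $2\ell$ \emph{guards}. Give the members of $C^i$ distinct
binary strings of length $\ell$, including the two constant strings. For each
position and each bit value, one guard is linked to the members of $C^i$ that
have this value in this position.
\item The remaining players form a clique $Z$, with $24q\le|Z|<34q$. Order $Z$
cyclically. Going through the core players one at a time, link a player of
index $k$ to the next $|Z|-6k$ members of $Z$.
\end{itemize}
Every supplier is linked to at least $3/5$ of each of $C^1$ and $C^2$. Since
$|Z|-6k\ge3|Z|/4$, every member of $Z$ has at least $3|C|/4-1$ neighbors in
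the core. Every guard has a neighbor, so the topology is connected. A core
player of index $k$ has degree
\[
\big(|C|/2-1\big)+5(3q+k)+\ell+\big(|Z|-6k\big).
\]
This is strictly decreasing in $k$ and equals $(1/2+o(1))|C|$. For large $n$
it is smaller than every degree in $U\cup Z$.

\textbf{The equilibria.} Let $s\in\PNE$, and let $X$ be the total effort of
$C^i$. Suppose that two players $v,w\in C^i$ are active. Some guard is linked
to $v$ but not to $w$, and its effort is at least $1-X+s_w$. Then
$s_v+y_v\ge1+s_w$, contrary to \eqref{eq}. If $v$ is the only active member of
$C^i$, its $\ell\ge2$ guards each exert effort $1-s_v$. Then
$1\ge s_v+2(1-s_v)$, so $s_v=1$. Thus each $C^i$ has at most one active
player, and her effort is $1$. Let $j_i$ be her index, with $j_i=0$ if there
is no such player.

It follows that supplier $(u,z_1,z_2)$ exerts effort $1$ if $z_1\in R_1(u)$
and $z_2\in R_2(u)$, and effort $0$ otherwise. Here $R_i(u)=\Z_5$ if $C^i$ has
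no active player, and
\[
R_i(u)=\Z_5\setminus\big(\langle j_i,u\rangle+t_i+B_{j_i}(u)\big)
\]
if it has an active player with label $(j_i,t_i)$. Define
\[
F(k)=\frac15\sum_{u\in I}|B_k(u)|\,|R_1(u)|\,|R_2(u)| .
\]
The sets $R_i(u)$ are nonempty, so
\begin{equation}\label{F}
F(k)\ge3q/5,\qquad F(k+1)-F(k)\ge1/5 .
\end{equation}
We claim that every core player $v$ of index $k$ satisfies
\begin{equation}\label{err}
|y_v-F(k)|\le\varepsilon_k:=\ell+2+300\gcd(k-j_1,q)+300\gcd(k-j_2,q).
\end{equation}
By symmetry assume that $v\in C^1$, with label $(k,t)$. By Lemma
\ref{basic}(iii), neighbors outside $U$ contribute at most $\ell+2$ to $y_v$.
The suppliers contribute
\begin{equation}\label{sup}
\sum_{u\in I}\big|(\langle k,u\rangle+t+B_k(u))\cap R_1(u)\big|\,|R_2(u)| .
\end{equation}
This equals $F(k)$ if $C^1$ has no active player, so assume that it has one.
The terms of \eqref{sup} and of $F(k)$ lie in $[0,20]$. This settles the case
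$k=j_1$, where $\gcd(k-j_1,q)=q$.

For $k\ne j_1$ we use the classical argument for partial sums of Walsh
functions. The number $\lambda=\gcd(k-j_1,q)$ is the place value of the lowest
digit in which $k$ and $j_1$ differ. Split $I$ into consecutive blocks of
length $5\lambda$. On each block, $\langle k,u\rangle-\langle j_1,u\rangle$
takes all values in $\Z_5$ equally often, as one sees by varying the digit of
$u$ with place value $\lambda$. On all but at most three blocks, $B_k(u)$,
$B_{j_1}(u)$ and $|R_2(u)|$ are constant. For $B,R\subseteq\Z_5$, the average
of $|(z+B)\cap R|$ over $z\in\Z_5$ is $|B||R|/5$. Hence each such block
contributes equally to \eqref{sup} and to $F(k)$. The other blocks cause a
difference of at most $3\cdot5\lambda\cdot20$. This proves \eqref{err}.

\textbf{Counting pairs.} For each $j$ and each divisor $\lambda$ of $q$, at
most $q/\lambda$ indices $k$ have $\gcd(k-j,q)=\lambda$. Therefore
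\begin{equation}\label{sum}
\sum_{k\in I}\varepsilon_k=O(q\log n).
\end{equation}
We bound the number of pairs that are not inverted in three cases.
\begin{itemize}
\item \textbf{Case 1}: both players are in the core, with indices $k,k'$. By
\eqref{F} and \eqref{err}, the pair is inverted unless
$|k-k'|\le10\max\{\varepsilon_k,\varepsilon_{k'}\}$. At most
$\sum_k(20\varepsilon_k+1)=O(q\log n)$ unordered pairs of indices satisfy this
inequality, and at most $n/q$ players have any given index. This leaves
$O(n^2\log n/q)$ pairs.
\item \textbf{Case 2}: one player $w$ is in $U\cup Z$ and the other is a core
player $v$ of index $k$. We have $d_w>d_v$, and $y_w\le3$ by Lemma
\ref{basic}(iii). So the pair is inverted unless $\varepsilon_k\ge3q/5-3$. By
\eqref{sum} this holds for $O(\log n)$ indices. As $|U\cup Z|=O(q)$, this
leaves $O(n\log n)$ pairs.
\item \textbf{Case 3}: both players are in $U\cup Z$, or one is a guard. There
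are $O(q^2+n\log n)$ such pairs in all.
\end{itemize}
Hence $\nu(\g)=O(q^2+n^2\log n/q)=O(n^{4/3}(\log n)^{2/3})$.
\end{proof}

\section{Random Topologies}\label{random}

In this section $p\in(0,1)$ is fixed, $\g$ is drawn from $G(n,p)$, and implied
constants depend only on $p$. ``With high probability'' means with probability
tending to $1$. We write $\|\cdot\|$ for the Euclidean norm and its operator
norm, $\one$ for the all-ones vector, and $\bar z$ for the mean of the entries
of $z$.

Let $A$ be the adjacency matrix and $M=A-p\one\one^{\top}$. The matrix $A$
minus its expectation has norm $O(\sqrt n)$ with high probability (F\"uredi
and Koml\'os (1981)). It differs from $M$ by $p$ times the identity, so with
high probability
\begin{equation}\label{norm}
\|M\|=O(\sqrt n).
\end{equation}
Put $L=\log n$ and
\[
K=\{z\in\mathbb R^n:\ d_i>d_j\Rightarrow z_i\ge z_j\},\qquad
\Lambda=\{z\in K\cap\Z^n:\ \|z\|\le L^2\sqrt n\}.
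\]
We show that an element of $\PNEp$ must be nearly constant, and then that no
equilibrium is nearly constant. The first step combines discretization with an
anti-concentration bound, a standard scheme for random matrices (see Rudelson
and Vershynin (2008)). Since $\Lambda$ depends on the degrees, we draw the
randomness from switchings that preserve them, as in Cook (2017).

\begin{lemma}\label{degrees}
With high probability,
\begin{itemize}
\item[(i)] no degree is shared by more than $n^{3/5}$ players;
\item[(ii)] fewer than $n^2/4$ unordered pairs satisfy
$|d_i-d_j|\le\sqrt{n/L}$.
\end{itemize}
Moreover, $|\Lambda|\le e^{o(n)}$ uniformly over topologies that satisfy (i).
\end{lemma}

\begin{proof}
Fix at most six players and condition on the links among them. Their degrees
become independent shifted binomial variables, each taking any one value with
probability $O(n^{-1/2})$. So the expected number of sets of six players with
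equal degrees is $O(n^{7/2})$, whereas a failure of (i) gives
$\Omega(n^{18/5})$ such sets. Likewise, the expected number of pairs in (ii)
is $O(n^2/\sqrt L)$. Markov's inequality proves (i) and (ii).

Assume (i), and let $z\in\Lambda$ take $R$ distinct values. These are
integers, so $\|z\|^2\ge(R^3-R)/12$ and $R=O(n^{1/3}L^{4/3})$. Go through the
classes of players of equal degree, in increasing order of degree. Whenever a
class contains a value of $z$ not seen before, record $(i,z_i)$ for all its
members. On any other class, $z\in K$ forces $z$ to be constant and equal to
the largest earlier value. The record therefore determines $z$. It has at most
$Rn^{3/5}=O(n^{14/15}L^{4/3})$ entries, each with $n^{O(1)}$ possibilities.
\end{proof}

\begin{lemma}\label{switch}
There is $\gamma=\gamma(p)>0$ such that, with high probability,
\[
\|Mu+\sqrt n\,w\|\ge\gamma\sqrt n\,\|u-\bar u\one\|
\qquad\text{for all }u,w\in\Lambda .
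\]
\end{lemma}

\begin{proof}
Let $m=\lfloor n/4\rfloor$. A \emph{frame} consists of $m$ row pairs
$(i_a,i'_a)$ and $m$ column pairs $(j_b,j'_b)$, formed from $4m$ distinct
players. Given a frame and a vector $u$, define $\Delta\in\mathbb R^m$ by
$\Delta_b=u_{j_b}-u_{j'_b}$.

Grouping the pairs $\{i,j\}$ by $i+j \bmod n$ partitions them into $n$
matchings. For large $n$, each matching splits into three parts of at most $m$
pairs. Extend each part to the column pairs of a frame. This gives $3n$
frames, chosen independently of $\g$. Since
$\sum_{i<j}(u_i-u_j)^2=n\|u-\bar u\one\|^2$, for every $u$ one of these frames
has
\begin{equation}\label{frame}
\|\Delta\|^2\ge\|u-\bar u\one\|^2/3 .
\end{equation}

Fix a frame. Call $(a,b)$ \emph{switchable} if the links between
$\{i_a,i'_a\}$ and $\{j_b,j'_b\}$ form a perfect matching. These events are
independent and have probability $\theta=2p^2(1-p)^2$. By Chernoff's bound,
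except with probability $e^{-\Omega(n)}$, each $b$ belongs to at least
$\theta m/2$ switchable pairs $(a,b)$.

Condition on everything about $\g$ except which of the two matchings occurs in
each switchable $(a,b)$. These choices are independent uniform signs
$\xi_{ab}$. They do not affect any degree, so $\Lambda$ is now fixed. Assume
that the event of the previous paragraph and Lemma \ref{degrees}(i) hold; both
are determined by the conditioning. Fix $u,w\in\Lambda$ with $\Delta\ne0$, and
put $v=Mu+\sqrt n\,w$. The differences
\[
D_a=v_{i_a}-v_{i'_a}=t_a+\sum_{b:\,(a,b)\text{ switchable}}\xi_{ab}\Delta_b,
\]
where the $t_a$ are constants, are independent. Their variances are at most
$\|\Delta\|^2$ and add up to at least $\theta m\|\Delta\|^2/2$. So at least
$\theta m/4$ of the variances are at least $\theta\|\Delta\|^2/4$. Expanding
the fourth power gives $\mathbb E D_a^4\le3(\mathbb E D_a^2)^2$. By the
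Paley--Zygmund inequality, $D_a^2\ge\frac12\mathbb E D_a^2$ with probability
at least $1/12$. By Chernoff's bound, except with probability
$e^{-\Omega(n)}$, at least $\theta m/96$ indices $a$ have
$D_a^2\ge\theta\|\Delta\|^2/8$. In that case
\begin{equation}\label{small}
2\|v\|^2\ge\sum_aD_a^2\ge\theta^2m\|\Delta\|^2/768 .
\end{equation}
This inequality is trivial when $\Delta=0$.

Take a union bound over the $e^{o(n)}$ pairs $(u,w)$, remove the conditioning,
and take a union bound over the $3n$ frames. The probability that Lemma
\ref{degrees}(i) holds while \eqref{small} fails for some frame and some
$u,w\in\Lambda$ is $e^{-\Omega(n)}$. The lemma now follows from \eqref{frame}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{typical}]
Let $n$ be large, and assume \eqref{norm} and the conclusions of Lemmas
\ref{degrees} and \ref{switch}. Suppose that $s\in\PNEp$. As $s\ne0$, we can
choose $\alpha>0$ so that $x=\alpha s$ has norm $L\sqrt n$. By Lemma
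\ref{basic}(ii), $-x$ and $Ax$ lie in $K$. So does $Mx$, which differs from
$Ax$ by a multiple of $\one$. Rounding every coordinate down preserves $K$,
and hence
\[
u=\lfloor-x\rfloor\qquad\text{and}\qquad w=\lfloor Mx/\sqrt n\rfloor,
\]
which have norm $O(L\sqrt n)$, belong to $\Lambda$. Furthermore,
\[
\|Mu+\sqrt n\,w\|\le\|M(u+x)\|+\|\sqrt n\,w-Mx\|=O(n).
\]
Lemma \ref{switch} gives $\|u-\bar u\one\|=O(\sqrt n)$. Therefore
$e=x-\bar x\one$ has norm $O(\sqrt n)$, and $\bar x\ge L/2$.

An inactive player has $e_i=-\bar x$, so there are only $O(n/L^2)$ inactive
players. An active player has $x_i+(Ax)_i=\alpha$ by \eqref{eq}. Since $e$ is
orthogonal to $\one$, we have $Ae=Me$, and this equation becomes
\[
\bar x\,(d_i-\kappa)=-e_i-(Me)_i,\qquad\text{where }\kappa=\alpha/\bar x-1 .
\]
By \eqref{norm}, the sum of $(d_i-\kappa)^2$ over the active players is
$O(n^2/L^2)$. Consequently all but $O(n/L)$ players satisfy
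$|d_i-\kappa|\le\frac12\sqrt{n/L}$. They form $(1/2-o(1))n^2$ pairs, which
contradicts Lemma \ref{degrees}(ii).
\end{proof}

\section{Trees}\label{trees}

Goyal's condition compares players who may be far apart in the network. We use
these comparisons to pass truth values between different branches of a tree.

\begin{proof}[Proof of Theorem \ref{hard}]
For membership in NP, guess a set $P$ of players. Test by linear programming
whether some $s\ge0$ satisfies $s_i+y_i=1$ on $P$, $s_i=0$ and $y_i\ge1$ off
$P$, and $y_i\ge y_j$ whenever $d_i>d_j$. Some guess succeeds exactly when
$\PNEp\ne\emptyset$.

For hardness we reduce from 3-SAT. We may assume that each clause is
\emph{positive} (no literal is negated) or \emph{negative} (all literals are
negated). Indeed, we can replace each literal $\neg x$ by a new variable $x'$
and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$. By repeating literals,
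we may also assume that each clause has exactly three occurrences of
variables. Number the variables $1,\dots,k$.

\textbf{The tree.} We create the following \emph{hubs}. Each has a band
$\beta$, a prescribed degree, and a prescribed number of adjacent leaves.
\begin{center}
\begin{tabular}{lccc}
\hline
Hub & Band $\beta$ & Degree & Leaves\\
\hline
each positive occurrence of variable $t$ & $t$ & $10\beta$ & $4\beta$\\
each negative occurrence of variable $t$ & $t$ & $10\beta+1$ & $4\beta$\\
first reference hub & $k+1$ & $10\beta$ & $4\beta+1$\\
each positive clause & $k+1$ & $10\beta+1$ & $4\beta$\\
each negative clause & $k+2$ & $10\beta$ & $4\beta$\\
second reference hub & $k+2$ & $10\beta+1$ & $4\beta+2$\\
\hline
\end{tabular}
\end{center}
Join the hub of each occurrence $o$ to the hub of its clause by a path with
three new inner nodes $a_o,b_o,c_o$, in this order. Link the clause hubs and
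the two reference hubs in a path. Each hub now has at most $4\beta+5<10\beta$
neighbors. Bring it to its prescribed degree by attaching \emph{forks}, that
is, new nodes with two leaves of their own. The result is a tree of polynomial
size with at least one fork.

\textbf{The candidate equilibria.} Let $s\in\PNEp$, and suppose that a fork
$v$ is active. Its leaves exert effort $1-s_v$, so \eqref{eq} gives
$1\ge s_v+2(1-s_v)$ and $s_v=1$. Then $y_v=0$ while its leaves have $y=1$,
which produces an inverted pair. So the forks are inactive. They have degree
$3$, and by Lemma \ref{basic}(ii) the hubs are inactive too. Every leaf
therefore exerts effort $1$.

For each occurrence $o$ we now have $s_{a_o}=s_{c_o}=1-s_{b_o}$. If $b_o$ is
active, \eqref{eq} forces $s_{b_o}=1$. Hence
\[
(s_{a_o},s_{b_o},s_{c_o})=(z_o,1-z_o,z_o)\qquad\text{with }z_o\in\{0,1\}.
\]
Conversely, by Theorem \ref{char}, any choice of the bits $z_o$ gives an
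equilibrium in which leaves exert effort $1$ and hubs and forks are inactive.

\textbf{The payoff comparisons.} At such an equilibrium, leaves have $y=0$,
nodes of degree $2$ have $y\le2$, and forks have $y=2$. A hub of band $\beta$
has $4\beta\le y\le4\beta+3$. Thus an inverted pair must consist of two hubs
of the same band. Reading off the table, the equilibrium is in $\PNEp$ if and
only if
\begin{itemize}
\item[(1)] $z_o\le z_{o'}$ whenever $o$ is a positive and $o'$ a negative
occurrence of the same variable;
\item[(2)] each positive clause has an occurrence with $z_o=1$;
\item[(3)] each negative clause has an occurrence with $z_o=0$.
\end{itemize}
Given a satisfying assignment, let $z_o$ be the value of the variable of $o$.
Then (1)--(3) hold. Conversely, given (1)--(3), declare a variable true
exactly when one of its positive occurrences has $z_o=1$. By (2), the positive
clauses are satisfied. By (3), each negative clause has an occurrence with
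$z_o=0$, and by (1) its variable is false. So $\PNEp\ne\emptyset$ exactly when
the formula is satisfiable.
\end{proof}

\section{Conclusion/Discussion}\label{conclusion}

Choosing among the pure equilibria cannot restore Goyal's property on all
networks, even approximately. Up to a constant factor, the largest group of
players on which it can be guaranteed is the one that equal payoffs already
provide. For pairs of players the same is true up to a factor of order
$(\log n)^{2/3}$. We have not determined whether that factor is needed.

Theorems \ref{typical} and \ref{hard} address the question left open by
Kakhbod and Teneketzis. The topologies with $\PNEp\ne\emptyset$ form a class
that does not depend on $f$ or $c$, by Theorem \ref{char} and Lemma
\ref{basic}(i). It contains a vanishing fraction of all topologies. Unless
$\mathrm{P}=\mathrm{NP}$, it has no characterization that can be tested in
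polynomial time, even among trees. Our reduction uses trees of unbounded
degree, and our result on random topologies assumes that $p$ is fixed. We
leave open the cases of bounded degree and of $p$ tending to $0$ or $1$.

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Bramoull\'e, Y. and R. Kranton (2007), ``Public Goods in Networks'',
\textit{Journal of Economic Theory} 135, 478--494.

Cook, N. (2017), ``On the Singularity of Adjacency Matrices for Random Regular
Digraphs'', \textit{Probability Theory and Related Fields} 167, 143--200.

Di\c t\u a, P. (2004), ``Some Results on the Parametrization of Complex
Hadamard Matrices'', \textit{Journal of Physics A} 37, 5355--5374.

F\"uredi, Z. and J. Koml\'os (1981), ``The Eigenvalues of Random Symmetric
Matrices'', \textit{Combinatorica} 1, 233--241.

Galeotti, A., S. Goyal, M. O. Jackson, F. Vega-Redondo and L. Yariv (2010),
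``Network Games'', \textit{Review of Economic Studies} 77, 218--244.

Gilboa, M. and N. Nisan (2022), ``Complexity of Public Goods Games on
Graphs'', arXiv:2207.04238.

Goyal, S. (2007), \textit{Connections: An Introduction to the Economics of
Networks}, Princeton University Press.

Kakhbod, A. and D. Teneketzis (2011), ``Games on Social Networks: On a Problem
Posed by Goyal'', \textit{Economics Bulletin} 31, 2177--2184; arXiv:1001.3896.

Pandit, P. and A. A. Kulkarni (2016), ``Refinement of the Equilibrium of
Public Goods Games over Networks: Efficiency and Effort of Specialized
Equilibria'', arXiv:1607.02037.

Rudelson, M. and R. Vershynin (2008), ``The Littlewood--Offord Problem and
Invertibility of Random Matrices'', \textit{Advances in Mathematics} 218,
600--633.

Yu, S., K. Zhou, P. J. Brantingham and Y. Vorobeychik (2019), ``Computing
Equilibria in Binary Networked Public Goods Games'', arXiv:1911.05788.

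\endgroup
\end{document}
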